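# Relational Ball Queries in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RBBD tree of Esmailpour and Sintos lets an algorithm delete balls from the results of an acyclic join, and then count or sample what remains, without computing the join. Its cost is exponential in the number of attributes. We ask whether these operations require such a cost, and show that they do not. Given $m$ relations of size $N$, $d$ attributes, and $k$ Euclidean balls whose radii may be perturbed by a factor $1\pm\varepsilon$, we count and sample the join results that lie inside some of the balls and outside the others. The error is relative, however few results survive. For every fixed $\alpha>0$, the running time is $N\cdot\mathrm{poly}(m,d,\log N)\cdot k^{O(\varepsilon^{-2-\alpha})}$, and an exponent $o(\varepsilon^{-2})$ would refute the randomized Exponential Time Hypothesis. As an application, we obtain a polynomial-time $(2+\varepsilon)$-approximation for relational $k$-center clustering in any dimension. It extends to $z$ outliers, using $k$ centers and discarding at most $(1+\varepsilon)z$ results.

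## 1 Introduction

A join of $m$ tables can have $N^m$ results, so relational algorithms work on the tables directly. Esmailpour and Sintos [1] gave a general tool for doing so, the RBBD tree. It can make the results in a ball *inactive*, and it can count, sample, or find active results. Points near the boundary of a ball may be treated either way. Their clustering and diversity algorithms are built on these oracles.

A query visits $O(\varepsilon^{-d+1}+\log N)$ tree nodes for constant $d$. Two common situations call for more.

- The joined table is wide, or has one-hot encoded attributes. The dependence on $d$ then exceeds the cost of materializing the join.
- The interesting results are rare. Suppose we look for a hundred anomalies outside $k$ clusters in a wide join. Uniform samples from the join will never contain one.

We therefore ask the following question. *Can the oracles of the RBBD tree be supported in time polynomial in the size of the database, the size of the query, and the number of balls?*

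We show that they can, for every fixed accuracy. Our structure recursively partitions the join tree instead of the space.

### 1.1 Notation and problem definition

**Join queries.** Let $\boldsymbol q=R_1\Join\dots\Join R_m$ be an acyclic join over $d$ real attributes, and let $\mathbf D$ be a database with at most $N$ tuples per relation. The results $\boldsymbol q(\mathbf D)$ form a subset of $\mathbb R^d$. Both $m$ and $d$ are part of the input. Norms are Euclidean unless marked otherwise.

We use a real RAM with floors, square roots, exponentials, logarithms and random numbers. Fix a constant $\alpha\in(0,1]$, and assume $k\ge2$ and $\varepsilon,\xi\in(0,1/2]$. The notation $O^*$ hides a fixed polynomial in $m$, $d$, $\log N$ and $1/\xi$.

**Ball constraints.** A ball constraint is either an *inside* constraint $\|x-c_i\|\le r_i$ or an *outside* constraint $\|x-c_i\|>r_i$, where $r_i>0$. Its relaxation replaces $r_i$ by $(1+\varepsilon)r_i$ or $(1-\varepsilon)r_i$, respectively. Given at most $k$ constraints, let $Q_0$ be the set of results that satisfy them all. Let $Q_\varepsilon$ be the set of results that satisfy all the relaxations.

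**Definition 1.1 (Relational ball query).** The goal is to produce a number $Z$ and, if $Z>0$, a procedure that draws each result $x$ with probability $\nu(x)/Z$. Here $\nu:\boldsymbol q(\mathbf D)\to[0,1+\varepsilon]$ must have total mass $Z$, vanish outside $Q_\varepsilon$, and satisfy
$$\sum_{x\in Q_0}(1-\nu(x))_+\le\xi Z .$$

In particular,
$$|Q_0|/(1+\xi)\le Z\le(1+\varepsilon)|Q_\varepsilon|,$$
so even a single result in $Q_0$ forces $Z>0$. If $Q_0=Q_\varepsilon$, the draws are within total variation distance $O(\varepsilon+\xi)$ of uniform.

**Definition 1.2 (Relational $k$-center with $z$ outliers).** Let $\mathsf{OPT}_z$ be the least $r$ such that $k$ balls of radius $r$, centered at join results, cover all but $z$ results. The goal is to find such centers. The case $z=0$ is the relational $k$-center problem of [1].

### 1.2 Related work

For constant $d$, relational $k$-center is studied in [1, 2], versions with outliers in [3], and indexes for spatial queries over joins in [4]. The relaxation of boundaries is that of Arya and Mount [5].

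When the query is part of the input, some relaxation is necessary. Abo Khamis et al. [6] approximate counts under one additive inequality, and prove that any finite approximation is NP-hard for two. Moseley et al. [7] prove the same hardness for cluster sizes with three centers, although they obtain a constant approximation for $k$-means. Chen et al. [8] identify farthest-point selection and counting in overlapping balls as the two obstacles to their coreset construction. They replace balls by products of smaller balls, which loses a factor $2^{O(\log^2m)}$ in their bound on the covering radius.

Dynamic programming over rounded distances, in the style of Dyer [9], answers ball queries in time exponential in $k$. Algorithms for diverse query answers [10] likewise track all distances. Bamas, Li and Rohwedder [11] find one solution of a dynamic program under many packing constraints, violating them by roughly $n^\varepsilon\,\mathrm{polylog}\,n$ in polynomial time. To our knowledge, no earlier work counts or samples with relative error in polynomial time when both $d$ and $k$ are unbounded.

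We use several known ideas.

- Constraints are combined in an exponential potential, as in [12].
- Our labels come from Maurey's empirical method [13] and the perceptron argument [14]. They give a constructive version, up to a logarithm, of a dual Sudakov covering bound [15].
- Unions are sampled as in Karp, Luby and Madras [16], and counts are estimated bottom-up from samples as in [17].
- Budgets that shrink geometrically across levels appear in the quantile sketch of [18].

### 1.3 Our results

| Problem | Method | Guarantee | Running time |
|---|---|---|---|
| Ball query | RBBD tree [1] | relaxed boundaries | $\tilde O(kN)$, exponential in $d$ |
| Ball query | rounding | relaxed boundaries | $O^*(N(m/\varepsilon)^{O(k)})$ |
| Ball query | Theorem 5.1 | Definition 1.1 | $O^*(Nk^{O(\varepsilon^{-2-\alpha})})$ |
| $k$-center | [1] | $2+\varepsilon$ | $\tilde O(kN)$, exponential in $d$ |
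| $k$-center | Theorem 6.2 | $2+\varepsilon$ | $O^*(Nk^{O(\varepsilon^{-2-\alpha})})$ |

- In Section 4 we count and sample join results under arbitrarily many linear inequalities with a small Euclidean slack. This is the main technical result.
- In Section 5 we answer ball queries with arbitrary radii, and derive versions of the oracles of [1].
- In Section 6 we approximate $k$-center, with or without outliers.
- In Section 7 we show that the exponent is nearly optimal, and that the problem is NP-hard in $\ell_\infty$.

Our algorithms are randomized, and the constants in the exponents are large. For small $d$ the RBBD tree remains much faster.

## 2 Preliminaries

**Pieces.** Root a join tree of $\boldsymbol q$. By inserting copies of relations, which at most doubles $m$, we ensure that every node has at most two children. Assign each attribute to one node that contains it. The *vector* of a tuple keeps the attributes assigned to its node and is zero elsewhere.

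A *piece* $B$ is a connected set of nodes, and $c_B$ is the projection of a vector $c$ onto the attributes assigned to $B$. A *solution* on $B$ picks one tuple at each node of $B$ so that adjacent tuples join. We write $x$ both for a solution and for the sum of its vectors. Solutions on the whole tree are the join results.

The *top tuple* of a solution is its tuple at the highest node. For a set $X$ of solutions, $X[t]$ consists of those with top tuple $t$. Tuples have weights $\lambda\ge0$, initially $1$, and $\lambda(x)$ is the product of the weights in $x$.

**Samplers.** A *sampler* on $B$ is a measure $\nu$ on solutions, represented as follows. For each top tuple $t$, we know the total mass $\nu[t]$ of the solutions with that top tuple. If $\nu[t]>0$, we can draw such a solution $x$ with probability $\nu(x)/\nu[t]$. We call $\nu$ a *$(\gamma,\xi)$-sampler for $(X,X^+)$* if

- **(S)** $\nu\le e^\gamma\lambda$, and $\nu$ vanishes outside $X^+$;
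- **(C)** for every $t$, the *deficit* $\sum_{x\in X[t]}(\lambda(x)-\nu(x))_+$ is at most $\xi\,\nu[t]$.

**Lemma 2.1 (Dynamic programming).** Give each tuple a pair of integers in $[-M,M]$. Let $A$ be the set of solutions whose pairs have their sum in a given set. A sampler equal to $\lambda$ on $A$ and zero elsewhere can be built in $O^*(NM^{O(1)})$ time. A draw takes $O^*(M^{O(1)})$ time.

*Proof.* Run the weighted counting version of Yannakakis' algorithm [19], storing one total for each tuple and each possible sum over its subtree. Draw top-down using prefix sums. ∎

**Lemma 2.2 (Thinning).** Let $\nu$ be a sampler whose draws are accepted with probability $a(x)$, and let $s_t$ be the acceptance rate at top tuple $t$. Let $\sigma,\gamma\in(0,1]$; we call $\sigma$ the *cutoff*. With $O(\sigma^{-1}\gamma^{-2}\log(N/\zeta))$ draws per top tuple, we obtain with probability $1-\zeta$ a sampler $\bar\nu$ such that each $t$ with $\nu[t]>0$ falls in one of two cases.

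1. The tuple is *discarded*: $s_t<\sigma$ and $\bar\nu[t]=0$.
2. We have $s_t\ge\sigma/2$ and $a\nu\le\bar\nu\le e^\gamma a\nu$ at $t$. A draw from $\bar\nu$ uses $1/s_t$ draws from $\nu$ in expectation.

*Proof.* By Chernoff bounds, every empirical rate $\tilde s_t$ is within $\frac\gamma{16}\max\{s_t,\sigma\}$ of $s_t$. Discard $t$ if $\tilde s_t<3\sigma/4$. Otherwise set $\bar\nu[t]=\nu[t]\,\tilde s_t/(1-\gamma/8)$, and draw by rejection. ∎

**Lemma 2.3 (Merging).** Let $\nu_1,\dots,\nu_G\le e^{\gamma_0}\lambda$ be samplers. Let $X_1,\dots,X_G$ be disjoint sets with efficient membership tests, and let $\gamma\in(0,1]$. One thinning of $\sum_g\nu_g$, with acceptance rate at least $\gamma/G$, gives a sampler $\nu$ with the same support such that
$$\nu\le e^{\gamma_0+2\gamma}\lambda,\qquad \nu\ge\nu_g\text{ on }X_g,\qquad \nu[t]\ge\frac\gamma G\sum_g\nu_g[t].$$
In particular, $(\gamma_0,\xi\gamma/G)$-samplers for the pairs $(X_g,X^+)$ merge into a $(\gamma_0+2\gamma,\xi)$-sampler for $(\bigcup_gX_g,X^+)$.

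*Proof.* Choose $g$ with probability proportional to $\nu_g[t]$, and draw $x$ from $\nu_g$. Accept with probability $1$ if $x\in X_g$, and $\gamma/G$ otherwise. The accepted mass at $x$ is at most $(1+\gamma)e^{\gamma_0}\lambda(x)$. Apply Lemma 2.2 with cutoff $\gamma/G$, which discards nothing. ∎

## 3 Overview

**Previous methods.** The RBBD tree covers a ball by boxes, because a box can be handled by filtering each table. In high dimension this takes exponentially many boxes. Rounding avoids boxes, but must remember $k$ distances at every node of the join tree.

**Our approach.** Once $\|x\|$ is approximately fixed, ball constraints become linear inequalities. We combine them into one condition $\sum_cw_ce^{\langle x,c\rangle}\le1$, scaled so that $\|x\|^2=O(\varepsilon^{-1}\log k)$. We cut the join tree into a constant number of pieces, each of which is trivial or carries a small fraction of $\|x\|^2$. The effect of one piece on the others is summarized by a *label*. When the other labels are fixed, a piece faces a problem of the same form.

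The first observation is that the length of a label is governed by the squared norm of its piece, rather than by $\log k$. The lengths therefore decrease geometrically, and the whole recursion has polynomial size.

The second observation concerns rare labels. We enforce a label by rejection, and nested rejections could be very slow. Suppose, however, that a label is rare among the solutions of a subproblem. Then replacing it by a common label yields many more solutions, all nearly feasible. We construct those solutions too. They pay both for the time spent on rare labels and for the solutions lost by ignoring very rare ones. This is why (C) measures the deficit against the mass of the sampler.

## 4 Sampling under many inequalities

### 4.1 Tasks

Set
$$b=2^{\lceil24/\alpha\rceil},\quad P=25b,\quad L=\frac{8\lceil\ln k\rceil}\varepsilon,\quad h=\lceil3\log_bL\rceil,\quad u=\frac{L^{-2}}{2b(4P)^h}.$$
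For $0\le j\le h$, let $\eta_j=\varepsilon4^{-j}$ and $\Delta_j=2u(4P)^{h-j}$. The numbers $b$ and $P$ are constants, and
$$1/u=L^{O(1)},\qquad \Delta_j\le L^{-2}/b,\qquad 16^h\le16L^{\alpha/2},\qquad \eta_j\ge2L^{-2}.\tag{1}$$
Let $\mathrm{mass}(x)$ be the least multiple of $u$ that is strictly larger than $\|x\|^2$.

A *task* at level $j$ consists of

- a piece $B$ with tuple weights $\lambda$;
- a positive multiple $\mu$ of $u$, with $\mu\le b^{-j}L$;
- a list of $k$ vectors $c=c_B$, called *normals*, with $\|c\|^2\le L$ and coefficients $w_c>0$.

Write $\eta=\eta_j$ and $n(c)=\mu+\|c\|^2$. For a vector $z$ and a function $f$ on the list of normals, define
$$\Phi(z,f)=\sum_cw_c\exp(\langle z,c\rangle-f(c)).$$
The *exact* and *relaxed* sets of the task are
$$X=\{x:\mathrm{mass}(x)=\mu,\ \Phi(x,0)\le1\},$$
$$X^+=\{x:|\,\|x\|^2-\mu\,|\le\Delta_j,\ \Phi(x,\eta n)\le1\}.$$
To *solve* the task with parameter $\xi$ is to build a $(\Delta_j,\xi)$-sampler for $(X,X^+)$. Until Theorem 4.11 we assume that every thinning succeeds.

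**Lemma 4.1.** A task with $\mu\le L^{-2}$ is solved, with zero deficit, by one application of Lemma 2.1 with $M=mL^{O(1)}$.

*Proof.* Let $W=\sum_cw_c$ and $g=\sum_cw_cc/W$. By Jensen's inequality, each $x\in X$ has $\langle x,g\rangle\le-\ln W$.

Delete the tuples of squared norm at least $\mu$. For each remaining tuple, round its squared norm down to a multiple of $u/m$, and its inner product with $g$ down to a multiple of $\eta u/m$. Keep the solutions whose first sum lies in $(\mu-2u,\mu)$ and whose second sum is at most $-\ln W$. All of $X$ is kept.

A kept solution has $\mu-2u<\|x\|^2<\mu+u\le2L^{-2}$ and $\langle x,g\rangle\le\eta u-\ln W$. Hence $|\langle x,c\rangle|\le1/2$, and $\langle x,c\rangle^2\le\eta\|c\|^2$ by (1). Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$,
$$\Phi(x,\eta n)\le e^{-\eta\mu}\,W(1+\langle x,g\rangle)\le e^{\eta u-\eta\mu}\le1.\qquad∎$$

From now on, assume $\mu>L^{-2}$. Then $j<h$ and $\Delta_j\le\mu/b$.

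**Lemma 4.2.** We may assume that every normal has $\|c\|\le3\sqrt\mu/\eta$.

*Proof.* Replace each longer normal by the zero vector, with coefficient $w_ce^{-\sqrt\mu\|c\|}$. If $\|x\|^2\le\mu$, this does not increase $\Phi(x,0)$, so $X$ can only grow. If $\|x\|^2\le2\mu$, then $\langle x,c\rangle-\eta\|c\|^2\le-\sqrt\mu\|c\|$. So the replacement does not decrease $\Phi(x,\eta n)$, and $X^+$ can only shrink. ∎

### 4.2 Labels

Let $\eta'=\eta_{j+1}=\eta/4$ and $\Delta'=\Delta_{j+1}$, and put
$$\rho=\sqrt{2\mu},\qquad \delta=\frac{\eta'}{18P},\qquad \theta(c)=3\delta\,n(c),\qquad q=\frac{10P\mu}\eta .$$
The penalty allowed in $X^+$ is then $\eta n=24P\theta$. Let $s$ be the least even integer with $s\ge2q+\ln(2L^2/\delta)$.

Write $\hat c=c/\|c\|$, with $\hat c=0$ if $c=0$. Expectations are over a normal chosen with probability $w_c/W$, where $W=\sum_cw_c$.

**Lemma 4.3.** In polynomial time we can choose a set $H$ of at most $\min\{k,\lceil\delta^{-2s}\rceil\}$ of the vectors $\hat c$ with the following property. If $\|v\|\le1$ and $|\langle v,\hat c\rangle|\le\delta$ for all $\hat c\in H$, then $\mathbb E\langle v,\hat c\rangle^s\le2\delta^s$.

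*Proof.* Let $M=\lceil\delta^{-2s}\rceil$. If $M\ge k$, take all the vectors.

Otherwise let $\psi_c=\hat c^{\otimes s}-\mathbb E\,\hat c^{\otimes s}$. For any tensor $T$ we have $\mathbb E\|T+\psi_c\|^2\le\|T\|^2+1$. We can therefore choose $c_1,\dots,c_M$ greedily so that $\|\sum_i\psi_{c_i}\|^2\le M$. This only requires the numbers $\langle\hat c,\hat c'\rangle^s$. Taking the inner product with $v^{\otimes s}/M$ gives
$$\mathbb E\langle v,\hat c\rangle^s\le\frac1M\sum_i\langle v,\hat c_i\rangle^s+M^{-1/2}\le2\delta^s.\qquad∎$$

For $\|x\|\le\rho$, compute the *label* of $x$ as follows. Start with $y=0$. While some $\hat c\in H$ has $|\langle x-y,\hat c\rangle|>\delta\rho$, take the first one and add $\pm\delta\rho\,\hat c$ to $y$, using the sign of the inner product.

Each step lowers $\|x-y\|^2$ by more than $\delta^2\rho^2$, so there are at most $\delta^{-2}$ steps. The final $y$ is the label. It satisfies $\|x-y\|\le\rho$ and $\|y\|\le2\rho$. It lies in an explicit set $Y$ with
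$$|Y|\le(2|H|+1)^{\delta^{-2}}.$$

The next lemma says that exchanging a vector and its label costs a penalty $\theta$.

**Lemma 4.4 (Swap).** Let $y$ be the label of $x$. Suppose that $z'-z=\pm(x-y)$, that $\|z\|,\|z'\|\le2P\rho$, and that $0\le f\le24P\theta$. Then $\Phi(z',f+\theta)\le\Phi(z,f)$.

*Proof.* By Lemma 4.2, $|\langle z,c\rangle|$ and $|\langle z',c\rangle|$ are at most $9P\mu/\eta$, and $f\le10\mu/\eta$. So all exponents in $\Phi(z,f)$ and $\Phi(z',f)$ lie in $[-q,q]$.

Call $c$ *bad* if $|\langle x-y,\hat c\rangle|>e\delta\rho$. Apply Lemma 4.3 to $(x-y)/\rho$. By Markov's inequality, the bad normals have total coefficient at most $2e^{-s}W$. Their contribution to $\Phi(z',f)$ is at most
$$2e^{q-s}W\le2e^{2q-s}\Phi(z,f)\le\delta\mu\,\Phi(z,f).$$
Every other normal has $\langle z'-z,c\rangle\le e\delta\sqrt{2\mu}\,\|c\|\le2\delta n(c)$. Hence $\Phi(z',f+2\delta n)\le e^{\delta\mu}\Phi(z,f)$. The lemma follows since $n\ge\mu$. ∎

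In every use of this lemma, $z$ and $z'$ are sums of at most $P$ vectors of norm at most $2\rho$, and the penalty is at most $24P\theta$.

### 4.3 Splitting a task

**Cuts.** Trying all ways to cut $B$ would multiply the running time by a power of $m$ at every level. We restrict the cuts to a small set of nodes.

We use the following fact twice. In a tree with node weights of total at most $M$, one can remove at most $M/\tau$ nodes so that every remaining component has weight at most $\tau$. To do so, repeatedly select a deepest node whose subtree has weight above $\tau$, and detach that subtree.

Give node $v$ the weight $\sum_{\hat c\in H}\|\hat c_{\{v\}}\|^2$. Apply the fact with $\tau=\delta^2$, and close the selected set under lowest common ancestors. This gives a set $V$ with $|V|\le2|H|/\delta^2$. Each component of $B\setminus V$ has at most one neighbor above it. It also has at most one neighbor below it, since otherwise it would contain the lowest common ancestor of two nodes of $V$.

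Call a piece *light* if its weight is at most $\delta^2$. On a light piece, every vector of norm at most $\rho$ has label $0$, by Cauchy–Schwarz. Call a piece *plain* if it is light or a single node.

A *cut* is a set $U\subseteq V$ with $|U|\le8b$. Its pieces are the single nodes of $U$ and the components of $B\setminus U$. There are $p\le3|U|+1\le P$ of them. Number them $B_1,\dots,B_p$ so that each piece comes after all pieces below it. Write $x_i$ for the restriction of $x$ to $B_i$.

A *type* consists of a cut and, for each $i$, a label $y_i\in Y$ and a positive multiple $\mu_i\le2\mu$ of $u$. We require $\mu_i\le\mu/b$ unless $B_i$ is plain. Given a type, let $C_i$ be the set of solutions on $B_i$ with mass $\mu_i$ and label $y_i$.

**Lemma 4.5.** To every solution $x$ with $\|x\|^2\le\mu+\Delta_j$ we can efficiently assign a type such that $x_i\in C_i$ for all $i$.

*Proof.* Use the squared norms of the tuples of $x$ as node weights. Select at most $4b$ nodes whose removal leaves components of weight at most $\mu/(2b)$. If a selected node lies in $V$, put it in $U$. Otherwise put in $U$ the at most two neighbors of its component of $B\setminus V$.

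A component of $B\setminus U$ that contains a selected node is then a component of $B\setminus V$, so it is light. On every other component, $x$ has mass at most $\mu/(2b)+u\le\mu/b$. ∎

**Plans.** A *plan* is a type together with output labels $y_1',\dots,y_p'\in Y$, where $y_i'=y_i$ on plain pieces. Define
$$z_i=\sum_{l<i}y_l'+\sum_{l>i}y_l,\qquad \kappa_i(c)=\eta'(\mu_i+\|c_{B_i}\|^2).$$
We use two kinds of plans.

| | Faithful plan | Free plan |
|---|---|---|
| Output labels | $y_i'=y_i$ for all $i$ | arbitrary on non-plain pieces |
| Run if $\lvert\sum_i\mu_i-\mu\rvert$ is at most | $P\Delta'$ | $3P\Delta'$ |
| Penalty $f_i$ | $(P+1)\theta$ | $(12P+2i-1)\theta+\sum_{l<i}\kappa_l$ |
| Cutoff | $\xi'$ | $1/\lvert Y\rvert$ |
| Keep if | $\Phi(\sum_iy_i',P\theta)\le1$ | $\Phi(\sum_iy_i',23P\theta)\le1$ |

Here $\xi'=\xi/\Gamma^6$, where $\Gamma$ is the maximum of $1/u$, $(2|Y|^2)^P$, and the number of plans that are run. Every plan that is run satisfies
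$$\sum_i\kappa_i\le\tfrac32\eta'n=9P\theta.\tag{2}$$

**Algorithm.** To run a plan, perform the following steps for $i=1,\dots,p$.

1. *Pass up the counts.* Define weights $\lambda_i$ on $B_i$, starting from $\lambda$. For each piece $B_l$ attached directly below a node $v\in B_i$, multiply the weight of each tuple $t$ at $v$ by $\sum_{t'}\bar\nu_l[t']$. The sum is over the top tuples of $B_l$ that join with $t$.

2. *Build a sampler $\nu_i$ with weights $\lambda_i$.*
   - If $B_i$ is a single node, restrict $\lambda_i$ to $C_i$.
   - If $B_i$ is any other light piece, take $\nu_i=0$ when $y_i\ne0$. When $y_i=0$, use the dynamic program of Lemma 4.1 with only the norm condition, for mass $\mu_i$.
   - Otherwise solve, with parameter $\xi'$, the level-$(j+1)$ task with mass $\mu_i$, normals $c_{B_i}$, and coefficients $w_c\exp(\langle z_i,c\rangle-f_i(c))$.

3. *Enforce the label.* If $B_i$ is plain, set $\bar\nu_i=\nu_i$. Otherwise obtain $\bar\nu_i$ by thinning $\nu_i$, accepting exactly the solutions with label $y_i'$. Use $\gamma=u$ and the cutoff in the table.

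Free plans that have the same type and the same $y_1',\dots,y_{i-1}'$ share the computation up to and including $\nu_i$.

A plan $g$ yields a sampler $\nu_g$ on $B$ with $\nu_g[t]=\bar\nu_p[t]$. To draw from it, first draw from $\bar\nu_p$. For each piece $B_l$ attached below, choose a joining top tuple $t'$ with probability proportional to $\bar\nu_l[t']$, draw from $\bar\nu_l$, and continue downward.

Finally, merge the samplers of all kept plans by Lemma 2.3 with $\gamma=u$. For a faithful plan $g$, the set $X_g$ consists of the members of $X$ that are assigned its type. For a free plan, $X_g=\emptyset$. The output is the merged sampler $\nu$.

### 4.4 Analysis

We argue by induction on the level, starting from Lemma 4.1. The subtask on a non-plain piece has exact and relaxed sets
$$\{\mathrm{mass}(x_i)=\mu_i,\ \Phi(z_i+x_i,f_i)\le1\},\qquad\{|\,\|x_i\|^2-\mu_i|\le\Delta',\ \Phi(z_i+x_i,f_i+\kappa_i)\le1\}.\tag{3}$$
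On a plain piece, $\nu_i=\lambda_i$ on $C_i$, and every solution in the support has label $y_i$ and squared norm within $\Delta'$ of $\mu_i$. In both cases the supported solutions have norm at most $\rho$, so their labels are defined.

Let $\phi_i=\nu_i/\lambda_i$ and $\bar\phi_i=\bar\nu_i/\lambda_i$, with value $0$ where $\lambda_i=0$. The factors introduced in Step 1 cancel the normalizations in a draw, so
$$\nu_g(x)=\lambda(x)\prod_i\bar\phi_i(x_i).\tag{4}$$
Each $\phi_i$ and $\bar\phi_i$ is at most $e^{\Delta'+u}$, and $e^{P(\Delta'+u)+2u}\le e^{\Delta_j}\le2$.

**Lemma 4.6.** The sampler $\nu$ satisfies (S).

*Proof.* The bound $\nu\le e^{\Delta_j}\lambda$ follows from (4) and Lemma 2.3. Let $x$ be in the support of a kept plan. Its squared norm is within $4P\Delta'=\Delta_j$ of $\mu$, and each $x_i$ has label $y_i'$. Starting from the condition for keeping the plan, at most $P$ swaps give $\Phi(x,24P\theta)\le1$. ∎

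Fix a top tuple $t$ of $B$. Until the end of Lemma 4.9, sums over $x$ range over the solutions with this top tuple. Define an intermediate set and its weight,
$$X^\circ=\{x:|\,\|x\|^2-\mu\,|\le2P\Delta',\ \Phi(x,11P\theta)\le1\},\qquad \Lambda=\lambda(X^\circ[t]).$$

Let $\chi_i$ be the indicator of $C_i$. For a plan and a function $a$ on the solutions of $B_i$, put
$$M_i(a)=\sum_x\lambda(x)\prod_{l<i}\bar\phi_l(x_l)\cdot a(x_i)\cdot\prod_{l>i}\chi_l(x_l).$$
Then $M_i(\bar\phi_i)=M_{i+1}(\chi_{i+1})$ and $M_p(\bar\phi_p)=\nu_g[t]$.

Summing out the pieces below $B_i$ turns the weight of $x_i$ into $\lambda_i(x_i)$. All other pieces interact with $x_i$ only through its top tuple. Therefore
$$M_i(a)=\sum_{t'}\omega(t')\sum_{x_i\text{ with top tuple }t'}\lambda_i(x_i)\,a(x_i),\tag{5}$$
where $\omega\ge0$ does not depend on $a$. The same holds if $\chi_l$ is replaced by $\bar\phi_l$ for $l>i$. Thus an inequality that holds at each top tuple of $B_i$ carries over to these sums.

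We first show that the free plans produce enough mass.

**Lemma 4.7.** If $\Lambda>0$, some kept free plan has $\nu_g[t]\ge\Lambda/\Gamma^2$.

*Proof.* The type of any member of $X^\circ$ has $|\sum_i\mu_i-\mu|\le2P\Delta'+Pu$, so its free plans are run. Choose the type that carries the most weight in $X^\circ[t]$. Then $M_1(\chi_1)\ge\Lambda/\Gamma$.

We choose the output labels one at a time, maintaining
$$\Phi(z_i+y_i,\ f_i-\theta)\le1.\tag{6}$$
For $i=1$ this reads $\Phi(\sum_ly_l,12P\theta)\le1$. It follows by at most $P$ swaps from any member of $X^\circ$ of the chosen type.

Suppose $B_i$ is not plain. By (6) and one swap, $C_i$ lies in the exact set in (3). By (C), the $\lambda_i$-weight of $C_i[t']$ is at most $2\nu_i[t']$ for each $t'$. Hence $M_i(\phi_i)\ge M_i(\chi_i)/2$.

At each $t'$, the most likely label has rate at least $1/|Y|$, so it is not discarded. The masses $\bar\nu_i[t']$, summed over the choices of $y_i'$, therefore total at least $\nu_i[t']/|Y|$. By (5), some choice of $y_i'$ gives
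$$M_i(\bar\phi_i)\ge\frac{M_i(\chi_i)}{2|Y|^2}>0 .$$
In particular, some solution in the support of $\nu_i$ has label $y_i'$. By (3) and one swap,
$$\Phi(z_i+y_i',\ f_i+\kappa_i+\theta)\le1 .$$

If $B_i$ is plain, the last two displays hold directly with $y_i'=y_i$. For $i<p$, the last display is (6) for $i+1$. For $i=p$, together with (2), it shows that the plan is kept. Finally, $\nu_g[t]\ge(\Lambda/\Gamma)(2|Y|^2)^{-P}\ge\Lambda/\Gamma^2$. ∎

Next we charge the faithful plans to $\Lambda$. Consider a kept faithful plan and an index $i$. Suppose that $x_i$ is in the support of $\nu_i$, and that every other $x_l$ lies in $C_l$ or in the support of $\bar\nu_l$. We claim that $x\in X^\circ$.

The norm condition is immediate. If $B_i$ is not plain, then (3), (2) and at most $P-1$ swaps give $\Phi(x,11P\theta)\le1$. If $B_i$ is plain, the condition for keeping the plan and at most $P$ swaps give the same bound. This proves the claim. Consequently,
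$$M_i(\phi_i)\le2\Lambda,\qquad e^u\sum_x\lambda(x)\,\phi_i(x_i)\prod_{l\ne i}\bar\phi_l(x_l)\le2\Lambda.\tag{7}$$

**Lemma 4.8.** The sampler $\nu$ satisfies (C).

*Proof.* The type of any $x\in X$ has $|\sum_i\mu_i-\mu|\le Pu$, and at most $P$ swaps give $\Phi(\sum_iy_i,P\theta)\le1$. So its faithful plan is run and kept. Fix such a plan $g$. One more swap shows that $C_i$ lies in the exact set in (3), for each non-plain piece.

Consider the deficit of $\bar\nu_i$ on $C_i[t']$. It is zero for a plain piece. For a non-plain piece it is at most $\xi'\nu_i[t']$ if $t'$ is not discarded. Discarding $t'$ adds at most another $\xi'\nu_i[t']$, because the cutoff is $\xi'$. By (5) and (7),
$$M_i\big(\chi_i(1-\bar\phi_i)_+\big)\le2\xi'M_i(\phi_i)\le4\xi'\Lambda.$$
For nonnegative numbers $a_i$, telescoping gives $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+\prod_{l<i}a_l$. By (4), the deficit of $\nu_g$ on $X_g[t]$ is therefore at most $4P\xi'\Lambda$.

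There are at most $\Gamma$ plans and $4P\le\Gamma$. So the deficit of $\nu$ on $X[t]$ is at most $\Gamma^2\xi'\Lambda$. Lemmas 2.3 and 4.7 give $\nu[t]\ge\Lambda/\Gamma^4$. The deficit is thus at most $\Gamma^6\xi'\nu[t]=\xi\nu[t]$. ∎

The next bound does not depend on the cutoff $\xi'$. This is what keeps nested rejection polynomial.

**Lemma 4.9.** A draw from $\nu$ uses $\Gamma^{O(1)}$ draws from the samplers $\nu_i$ in expectation.

*Proof.* Merging uses at most $\Gamma^2$ trials in expectation. By Wald's identity it suffices to bound one trial, which is a draw from $\sum_g\nu_g$. A free plan uses at most $2P|Y|$ draws in expectation.

For a faithful plan $g$, let $s_i(x_i)$ be the acceptance rate at the top tuple of $x_i$, taken to be $1$ on plain pieces. The expected number of draws from $\nu_i$, multiplied by $\nu_g[t]$, equals $\sum_x\nu_g(x)/s_i(x_i)$. At each surviving top tuple $t'$, the mass $\bar\nu_i[t']$ divided by the acceptance rate is at most $e^u\nu_i[t']$. By (5) and the second part of (7), the sum is at most $2\Lambda$.

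The faithful plans therefore contribute at most $2P\Gamma\Lambda/\sum_g\nu_g[t]$ draws to a trial. By Lemma 4.7 this is at most $2P\Gamma^3$. ∎

Let $\Gamma_j$ be the largest possible value of $\Gamma$ at level $j$.

**Lemma 4.10.** $\prod_{j<h}\Gamma_j\le k^{O(\varepsilon^{-2-\alpha})}$.

*Proof.* Counting cuts, masses and labels gives $\log\Gamma=O(\log L+\delta^{-2}\log(2|H|+1))$. At level $j$ we have
$$1/\delta=O(4^j/\varepsilon),\qquad s=O\big((4/b)^j\varepsilon^{-2}\log k+\log L\big).$$
Moreover, $\log(1/\delta)$ is both $O(2^j/\varepsilon)$ and $O(\log L)$. By Lemma 4.3,
$$\log\Gamma_j=O\Big(16^j\varepsilon^{-2}\big(\min\{1,(8/b)^j\varepsilon^{-3}\}\log k+\log^2L\big)\Big).$$
We have $\min\{1,v\}\le v^{\alpha/3}$ and $(8/b)^{\alpha/3}\le1/32$. So the first terms sum to $O(\varepsilon^{-2-\alpha}\log k)$. By (1), the second terms sum to $O(\varepsilon^{-2}L^{\alpha/2}\log^2L)=O(\varepsilon^{-2}L^\alpha)$, which obeys the same bound. ∎

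We conclude with the main result of this section.

**Theorem 4.11.** Given an acyclic join, vectors $a_1,\dots,a_k$, reals $\beta_1,\dots,\beta_k$, a number $R>0$, and an interval $I\subseteq[0,R^2]$, let
$$A=\{x\in\boldsymbol q(\mathbf D):\|x\|^2\in I,\ \langle x,a_i\rangle\le\beta_i\text{ for all }i\},$$
$$A^+=\{x\in\boldsymbol q(\mathbf D):\mathrm{dist}(\|x\|^2,I)\le\varepsilon R^2,\ \langle x,a_i\rangle\le\beta_i+\varepsilon R\|a_i\|\text{ for all }i\}.$$
With probability at least $1-\xi$, an $(\varepsilon,\xi)$-sampler for $(A,A^+)$ can be built in $O^*(Nk^{O(\varepsilon^{-2-\alpha})})$ time. A draw takes $O^*(k^{O(\varepsilon^{-2-\alpha})})$ expected time.

*Proof.* An inequality with $a_i=0$ either makes $A$ empty or can be replaced by $\langle x,a\rangle\le R$ for a unit vector $a$. So assume $\|a_i\|=1$.

Scale all tuple vectors by $\sqrt L/(2R)$. Use the normals $\sqrt L\,a_i$ with coefficients $k^{-1}e^{-L\beta_i/(2R)}$. Every member of $A$ then has $\Phi(x,0)\le1$ and mass at most $L$. For each of the at most $L/u$ masses compatible with $I$, solve the level-$0$ task with parameter $\xi\varepsilon u/L$. Merge the samplers with $\gamma=\varepsilon$.

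For a supported solution, each term of $\Phi(x,\varepsilon n)$ is at most $1$. In the original scale this says
$$\frac L{2R}(\langle x,a_i\rangle-\beta_i)\le\ln k+2\varepsilon L\le3\varepsilon L.$$
Its squared norm is within $4R^2(\Delta_0+u)/L\le\varepsilon R^2$ of $I$. Running the construction with $\varepsilon/6$ in place of $\varepsilon$ gives the stated guarantee.

For the running time, let $K=kL\prod_j\Gamma_j$. There are $K^{O(1)}$ tasks, and every cutoff is at least $\xi/K^{O(1)}$. By Lemma 4.9, a draw at any level takes $O^*(K^{O(1)})$ expected time. Choose $\zeta$ in Lemma 2.2 so that all thinnings succeed with probability $1-\xi/2$. The expected time until completion or the first failed thinning is then $O^*(NK^{O(1)})$. Stop after $2/\xi$ times this bound, and apply Markov's inequality and Lemma 4.10. ∎

## 5 Relational oracles

We now return to balls. We partition $Q_0$ into classes, build a sampler for each class with support in $Q_\varepsilon$, and merge.

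First classify the results by their nearest center, breaking ties by index. Fix one center and move it to the origin. Every result $x$ assigned to it satisfies
$$\|x-c_i\|\ge\max\{\|x\|,\ \|c_i\|/2\}\quad\text{for all }i.\tag{8}$$
Let $\ell_i=\max\{r_i,\|c_i\|\}$ and $J_i=[\varepsilon\ell_i/(8\sqrt d),\,3\ell_i]$. The set $[0,\infty)\setminus\bigcup_iJ_i$ consists of at most $k+1$ intervals, which we call *gaps*.

**Results in a gap.** Form one class for each gap $J$, containing the results with $\|x\|_\infty\in J$. Let $A_J$ be the set of all join results with $\|x\|_\infty\in J$. We show that each constraint either fails on all of $A_J$ or holds on all of $A_J$ in relaxed form.

- If $J$ lies above $J_i$, then $\|x-c_i\|>r_i$ throughout $A_J$.
- If $J$ lies below $J_i$, then $\|x-c_i\|$ stays in the interval $\|c_i\|\pm\varepsilon\ell_i/8$. If this interval misses $r_i$, the constraint has a constant truth value. Otherwise $\ell_i\le2r_i$, the interval has length at most $\varepsilon r_i/2$, and the relaxed constraint holds.

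If some constraint fails, the class is empty. Otherwise $A_J\subseteq Q_\varepsilon$, and Lemma 2.1 samples $A_J$ exactly. For this, delete the tuples whose $\ell_\infty$ norm lies above $J$, and require at least one tuple whose norm lies in $J$.

**The remaining results.** These have $\|x\|\in[\varepsilon\ell_i/(8\sqrt d),\,3\sqrt d\,\ell_i]$ for some $i$. They are covered by $O(k\varepsilon^{-1}\log(d/\varepsilon))$ disjoint shells of the form $(1-\varepsilon)R^2<\|x\|^2\le R^2$. Form one class per shell.

Fix a shell and let $\bar r_i=\max\{r_i,R/2,\|c_i\|/2\}$. If an inside constraint has $\bar r_i>r_i$, the class is empty by (8). Otherwise let $\sigma_i=1$ for inside constraints and $\sigma_i=-1$ for outside constraints. By (8), every member of the class has $\sigma_i(\|x-c_i\|^2-\bar r_i^2)\le0$. It therefore satisfies the linear inequality
$$\sigma_i\big(R^2-2\langle x,c_i\rangle+\|c_i\|^2-\bar r_i^2\big)\le\varepsilon R^2.$$
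Apply Theorem 4.11 to the shell and these inequalities. Every supported result has $|\,\|x\|^2-R^2|\le2\varepsilon R^2$, and hence
$$\sigma_i(\|x-c_i\|^2-\bar r_i^2)\le3\varepsilon R^2+2\varepsilon R\|c_i\|\le20\varepsilon\bar r_i^2.$$
If we run the construction with $\varepsilon/40$ in place of $\varepsilon$, the support lies in $Q_\varepsilon$.

There are $G=O(k^2\varepsilon^{-1}\log(d/\varepsilon))$ classes in total. Build each sampler with parameter $\xi\varepsilon/(80G)$, and merge them with $\gamma=\varepsilon/40$. Summing over the top tuples of the root proves our main theorem.

**Theorem 5.1.** Given an acyclic join query, a database, and at most $k$ ball constraints, a relational ball query can be answered with probability at least $1-\xi$ in $O^*(Nk^{O(\varepsilon^{-2-\alpha})})$ time. Each subsequent draw takes $O^*(k^{O(\varepsilon^{-2-\alpha})})$ expected time.

**The oracles of the RBBD tree.** Implement $\mathsf{inactive}(c,r)$ by recording an outside constraint of radius $(1+\varepsilon)r$. Answer queries using Theorem 5.1 with accuracy $\varepsilon/2$. As in [1], results within distance $r$ of $c$ are excluded, and results within distance $(1+\varepsilon)r$ may be excluded.

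The sampler provides $\mathsf{sample}$ and $\mathsf{rep}$. One additional inside constraint provides $\mathsf{count}$. For $\mathsf{report}$, draw a result, split the other results into $m$ joins according to the first relation on which they differ from it, and recurse. This takes at most $m$ further queries per reported result. Using $\xi=1/(10i^2)$ in the $i$-th query keeps the total failure probability below $1/5$.

There are two differences from the RBBD tree. Our counts and probabilities have the errors stated in Definition 1.1. Also, different queries may treat a point near a boundary differently.

## 6 $k$-Center clustering with outliers

**High level idea.** While many results are uncovered, a random one is almost surely an inlier and can serve as a center. Random selection of this kind is used in [20]. Once only $O(kz)$ results are uncovered, a small sample represents them well enough. On that sample we use the following combination of known results.

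**Lemma 6.1.** Suppose that $k'$ balls of radius $r$ cover $n'$ of $n$ given points in $\mathbb R^d$. In $n^{O(1/\varepsilon)}\mathrm{poly}(d)$ time we can find at most $k'$ of the points whose balls of radius $2(1+\varepsilon)r$ cover at least $n'$ points.

*Proof.* Every finite Euclidean set has a subset of size $O(1/\varepsilon)$ whose minimum enclosing ball, expanded by a factor $1+\varepsilon$, contains the set [21]. So for radius $r'=(1+\varepsilon)r$ it suffices to consider $n^{O(1/\varepsilon)}$ candidate centers $c$.

Following [22], maximize $\sum_pv_p$ subject to $y\ge0$, $\sum_cy_c\le k'$, and $0\le v_p\le\min\{1,\sum_{\|c-p\|\le r'}y_c\}$. The optimum is at least $n'$. Repeatedly make the remaining point with the largest $v_p$ a *leader*, and remove all points within $2r'$ of it as its *group*.

No candidate is within $r'$ of two leaders, so the values $v_p$ of the leaders sum to at most $k'$. The group sizes, weighted by these values, sum to at least $n'$. Hence the $k'$ largest groups contain at least $n'$ points. ∎

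**Algorithm.** Given $r>0$, let $r_1=2r/(1-\varepsilon)$ and take $\xi\le\varepsilon/(20k)$. One trial runs as follows.

1. Start with $S=\emptyset$. Maintain a sampler $\nu$, of mass $Z$, for the outside constraints of radius $r_1$ around $S$. While $Z>20kz$ and $|S|<k$, add a draw to $S$ and rebuild the sampler.
2. If $Z>0$, draw $n=\Theta(k^3m\varepsilon^{-2}\log(2N))$ results. Apply Lemma 6.1 with $k'=k-|S|$ to obtain a set $T$. If $Z=0$, let $T=\emptyset$.
3. Query the outside constraints of radius $r_1/(1-\varepsilon)$ around $S\cup T$. Accept if the returned number is at most $(1+\varepsilon)(1+4\varepsilon)z$.

**Analysis.** Assume that the ball queries succeed. By Definition 1.1, an accepted solution leaves at most $(1+O(\varepsilon))z$ results beyond distance $(2+O(\varepsilon))r$. We show that a trial with $r\ge\mathsf{OPT}_z$ accepts with probability at least $4/5$.

Fix an optimal solution. A draw in Step 1 is one of its outliers with probability at most $2z/Z\le1/(10k)$. So with probability at least $9/10$ all these draws are inliers. The support of $\nu$ lies farther than $2r$ from $S$. Thus each draw belongs to a new optimal cluster and removes that whole cluster from the support. If $|S|$ reaches $k$, only outliers remain and $Z\le2z$. Step 1 therefore ends with $Z\le20kz$. If $Z=0$, no result is farther than $r_1$ from $S$, and the trial accepts.

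Otherwise give each sample weight $Z/n$. Consider the set of optimal outliers and, for each choice of at most $k$ results, the set of results farther than $2(1+\varepsilon)r$ from them. There are $(2N)^{O(mk)}$ such sets. By Hoeffding's inequality, with probability at least $9/10$ the sample estimates all their $\nu$-masses within $\varepsilon Z/(20k)\le\varepsilon z$.

The sampled outliers then weigh at most $(1+2\varepsilon)z$, and the other samples lie in $k'$ balls of radius $r$. By Lemma 6.1, the results farther than $2(1+\varepsilon)r$ from $T$ have $\nu$-mass at most $(1+3\varepsilon)z$. The deficit adds at most $\xi Z\le\varepsilon z$. So at most $(1+4\varepsilon)z$ results are farther than $r_1$ from $S\cup T$, and the trial accepts.

**Finding the radius.** If $\mathsf{OPT}_z>0$, it lies in $[v,\sqrt d\,v]$ for a positive difference $v$ of two input values. As in [1], these differences can be binary searched with $O^*(N)$ overhead. Run one search over the radii $(1+\varepsilon)^iv$ for each $0\le i\le\lceil\log_{1+\varepsilon}\sqrt d\rceil$, and keep the smallest accepted radius. Also test one tenth of the smallest positive difference, which handles $\mathsf{OPT}_z=0$.

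Repeat each trial a number of times logarithmic in the number of tested radii. Take $\xi$ small enough for a union bound over all queries, and rescale $\varepsilon$.

**Theorem 6.2.** Given an acyclic join query, a database, and integers $k$ and $z$, we can compute, with probability at least $2/3$, at most $k$ join results that cover all but $(1+\varepsilon)z$ results within distance $(2+\varepsilon)\mathsf{OPT}_z$. The expected running time is
$$O^*\big(Nk^{O(\varepsilon^{-2-\alpha})}+(km\varepsilon^{-1}\log N)^{O(1/\varepsilon)}\big).$$
The second term is absent when $z=0$.

## 7 Lower bounds

Both bounds hold already for Cartesian products with outside constraints of a single radius. They apply to the *gap problem* of distinguishing $Q_0\ne\emptyset$ from $Q_\varepsilon=\emptyset$, which any ball query solves.

**Theorem 7.1.** Under the randomized Exponential Time Hypothesis, the gap problem cannot be solved in time $f(\varepsilon)(Nkmd)^{o(\varepsilon^{-2})}$ for any computable function $f$.

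*Proof.* Under this hypothesis, no $f(\ell)n^{o(\ell)}$-time algorithm decides whether an $\ell$-partite graph on $n$ vertices contains an $\ell$-clique [23].

Create one attribute per vertex and one relation per part. The tuples of a relation are the unit vectors $\mathbf e_v$ of its vertices. For each non-adjacent pair $v,w$ in different parts, create the center $\sqrt\ell(\mathbf e_v+\mathbf e_w)$. A result that selects $i\in\{0,1,2\}$ of these two vertices has squared distance $3\ell-2i\sqrt\ell$ from this center.

Take $r^2=3\ell-3\sqrt\ell$ and $\varepsilon=1/(6\sqrt\ell)$. A clique lies in $Q_0$. Every other result has squared distance $3\ell-4\sqrt\ell\le(1-\varepsilon)^2r^2$ from some center, so it lies outside $Q_\varepsilon$. ∎

**Theorem 7.2.** For $\ell_\infty$ balls, the gap problem is NP-hard even for $\varepsilon=1/2$.

*Proof.* Given a CNF formula, create the unary relation $\{-1,1\}$ for each variable. For each clause, create a center that equals twice the falsifying value on the variables of the clause, and $0$ elsewhere. An assignment is at distance $1$ from this center if it violates the clause, and at distance $3$ otherwise. Take $r=2$. ∎

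## 8 Extensions

**Categorical attributes.** Our proofs use attribute values in two separate ways: equality determines the join, and vectors determine the geometry. They never require distinct tuples to have distinct vectors.

Suppose that a categorical mismatch adds $1$ to the squared distance, as in [1]. For one ball query, give each value that occurs in a center its own coordinate, and let all other values share one more coordinate. Represent a value by $1/\sqrt2$ in its coordinate. This preserves all distances to the centers, in dimension at most $d(k+1)$. Theorem 5.1 therefore holds for any number of categorical attributes, with domains of any size.

Theorem 6.2 extends as well. Add $1$ to the candidate differences, and one-hot encode the sample in Step 2.

**Projections and cyclic queries.** Projection under bag semantics is handled by omitting attributes from the vectors. For a cyclic query given with a decomposition of fractional hypertree width $\mathsf{fhw}$, materialize the bags as in [1]. All bounds then hold with $N^{\mathsf{fhw}}$ in place of $N$.

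## 9 Future work

It remains open whether the exponent can be lowered to $O(\varepsilon^{-2})$, and whether the counting can be made deterministic. We also do not know whether one set of active points can be maintained consistently across queries, as in the RBBD tree. For practice, the most useful advance would be a running time near-linear in both $N$ and $k$ when the radii may change by a large constant factor.
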